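\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}


\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Approximation Theorem for\\ Learning-based Domain Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural operators can serve as subdomain solvers in a Schwarz iteration, where they are applied repeatedly to their own output. Wu, Kovachki and Liu proved that the resulting method can approximate the solution of an abstract Dirichlet problem to any accuracy in $C^s$, uniformly over a compact set of data. Their argument uses boundary-adapted mollifiers, two recursively defined families of compact sets, and a series of Lipschitz estimates. In this paper, we give a short proof that needs none of these. We write down one compact set that the learned iteration cannot leave, apply universal approximation once per subdomain, and pass to the limit. The local solution operators need only be continuous, and the same proof applies in Sobolev spaces.
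\end{abstract}

\end{frontmatter}

\section{Introduction}

Partial differential equations (PDEs) in engineering are often posed on domains that are too large or too intricate to be treated in one piece. Schwarz methods \cite{lions,toselli} replace such a problem by repeated solves on overlapping subdomains. Neural operators \cite{kovachki} are natural surrogates for these solves, since one trained model accepts many coefficients and boundary conditions. This combination was developed by Huang et al.\ \cite{huang} and by Wu, Kovachki and Liu \cite{wkl}. The main theorem of \cite{wkl} states that, when the exact alternating Schwarz method converges uniformly on a compact set of data, suitable neural surrogates reach any prescribed accuracy on that set.

The obstacle to such a result is a circularity. Universal approximation \cite{kovachki,lanthaler} controls a neural operator only on a compact set fixed in advance, whereas the inputs that occur in an iteration depend on the operator chosen. In infinite dimensions one cannot simply add a margin around the exact iterates, because no neighborhood is compact.

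The proof in \cite{wkl} overcomes this in three stages. It first treats operators that gain a derivative, using a recursive family of compact sets and a telescoping Lipschitz estimate. It then reduces the general case to this one, using the mollifiers of \cite{lanthaler}, a second family of compact sets and a second telescoping estimate. Finally, it handles the Schwarz structure through Lipschitz bounds for the exact iteration and for one of the neural operators.

Iterated neural operators have also been analyzed for dissipative dynamics \cite{li} and for convex monotone semigroups \cite{blessing}. Closer to our argument, G\"odeke and Fernsel \cite[Theorem~4.5]{godeke} construct sequences of encoder-decoder networks that converge uniformly on every compact set. Such sequences can be composed, which offers another route to the theorem for those architectures, also without Lipschitz bounds. That route moves the difficulty into a stronger approximation theorem, which rests on encoder-decoder approximations of the identity on both the input and the output space.

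In this paper, we use only ordinary universal approximation on a single compact set. We replace the output of each local solver by a convex combination of $k$ fixed polynomials. The modified solver is then bounded in $C^{s+1}$ \emph{for all inputs}. Consequently, one compact set, known before the networks are chosen, contains every learned iterate. Letting $k\to\infty$ finishes the proof by continuity alone.

The ingredients have precedents. The convex combination is a variant, with a variable radius, of the Leray--Schauder projection \cite{leray}, which appears in operator learning in \cite{zappala} and \cite[Lemma~3.5]{liushen}. The idea of obtaining compactness by approximating with one extra derivative is taken from \cite[Appendix~B]{wkl}. The passage to the limit is the classical argument of continuous convergence \cite{caratheodory}. Our contribution is to combine them so as to obtain an invariant set. No result of \cite{wkl} or \cite{godeke} is used.

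Section~\ref{sec:theory} gives the setting and the statements, and Section~\ref{sec:conclusion} discusses their scope. The main theorem is deduced in \ref{app:schwarz} from a composition theorem, which is proved in \ref{app:composition}. For completeness, \ref{app:ua} recalls the proof of universal approximation.

\section{Problem Formulation and Theory}
\label{sec:theory}

\subsection{Abstract Dirichlet Problem}

We adopt the setting of \cite{wkl}. On a bounded Lipschitz domain $\Omega\subset\R^d$, let $\A$ be a Banach function space of coefficients and let $\U=C^s(\bar\Omega)$ with $s\in\N_0$. Functions may be vector or matrix valued. For $(a,g)\in\A\times\U$, the problem
\begin{equation}
\label{eq:pde}
\mathcal{P}(a,u)=0 \quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega
\end{equation}
is assumed to have a unique solution $u(a,g)\in\U$, depending continuously on $(a,g)$.

\subsection{Alternating Schwarz Method}

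Write $\Omega=\Omega_1\cup\Omega_2$ with overlapping Lipschitz domains $\Omega_j$. Let $\varphi,\phi\in C^\infty(\bar\Omega)$ satisfy $\varphi+\phi=1$, with $\varphi=0$ on $\Omega\setminus\Omega_1$ and $\phi=0$ on $\Omega\setminus\Omega_2$. Put $\U_j=C^s(\bar\Omega_j)$ and denote its norm by $\|\cdot\|_j$. Functions on $\Omega_j$ are extended by zero. We use three standard facts.
\begin{enumerate}
\item[(F1)] The polynomials with rational coefficients, which we list as $p_1,p_2,\dots$, are dense in $\U_j$.
\item[(F2)] Bounded subsets of $C^{s+1}(\bar\Omega_j)$ are relatively compact in $\U_j$.
\item[(F3)] The gluing map $(v,w)\mapsto v\varphi+w\phi$ is bounded and linear from $\U_1\times\U_2$ to $\U$.
\end{enumerate}
The first is the Weierstrass theorem, applied after extension to $\R^d$ \cite{whitney}, and the second is the Arzel\`a--Ascoli theorem. The bound in (F3) holds for polynomials by the Leibniz rule and extends by (F1).

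Let $\G_j:\A\times\U\to\U_j$ send $(a,g)$ to the solution, assumed to exist and be unique, of the same PDE on $\Omega_j$ with boundary values $g|_{\partial\Omega_j}$. One sweep of the alternating Schwarz method is
\begin{equation}
\label{eq:sweep}
\G(a,g)=\G_1(a,g)\varphi+\G_2\big(a,\G_1(a,g)\varphi+g\phi\big)\phi .
\end{equation}
Iterates are taken with $a$ fixed, so that $\G^{(0)}(a,g)=g$ and $\G^{(n+1)}(a,g)=\G(a,\G^{(n)}(a,g))$.

\begin{definition}
A set $K\subset\A\times\U$ has the \emph{uniform alternating Schwarz property} if $\G^{(n)}\to u$ uniformly on $K$, in the norm of $\U$, as $n\to\infty$.
\end{definition}

\subsection{Neural Operator Approximation}

An \emph{alternating Schwarz neural operator} is a map
\begin{equation}
\label{eq:nsweep}
\hat\G(a,g)=\hat\G_1(a,g)\varphi+\hat\G_2\big(a,\hat\G_1(a,g)\varphi+g\phi\big)\phi ,
\end{equation}
whose components $\hat\G_j:\A\times\U\to\U_j$ are neural operators. About the architecture and the space $\A$, we use only the universal approximation theorem \cite{kovachki,lanthaler}, on which \cite{wkl} also relies.

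\begin{proposition}[Universal approximation]
\label{prop:ua}
Let $r\in\N_0$, let $F:\A\times\U\to C^r(\bar\Omega_j)$ be continuous, and let $H\subset\A\times\U$ be compact. For every $\eta>0$, there is a continuous neural operator $\hat F:\A\times\U\to C^r(\bar\Omega_j)$ with
\[
\sup_{z\in H}\|\hat F(z)-F(z)\|_{C^r}<\eta .
\]
\end{proposition}

We now state the main result.

\begin{assumption}
\label{as:cont}
The operators $\G_1$ and $\G_2$ are continuous.
\end{assumption}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:cont} hold, and let $K\subset\A\times\U$ be a compact set with the uniform alternating Schwarz property. For every $\epsilon>0$ and every sufficiently large $n\in\N$, there is an alternating Schwarz neural operator $\hat\G:\A\times\U\to\U$ such that
\begin{equation}
\label{eq:main}
\sup_{(a,g)\in K}\|\hat\G^{(n)}(a,g)-u(a,g)\|_{\U}<\epsilon .
\end{equation}
\end{theorem}

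This contains \cite[Theorem~1]{wkl}, which also assumes that each $\G_j(a,\cdot)$ is locally Lipschitz and that the exact iteration converges for all data. We obtain it from the next result. It shows that the learned method follows the exact one solve by solve, with the same two networks in every sweep.

\begin{theorem}
\label{thm:composition}
Let Assumption~\ref{as:cont} hold and let $K\subset\A\times\U$ be compact. There are alternating Schwarz neural operators $\Psi_k$, $k\in\N$, with components $\hat\G_{1,k}$ and $\hat\G_{2,k}$, such that for every $n\in\N$,
\[
\lim_{k\to\infty}\ \sup_{(a,g)\in K}\|\Psi_k^{(n)}(a,g)-\G^{(n)}(a,g)\|_{\U}=0 .
\]
Moreover, at each of the $2n$ local evaluations $\hat\G_{j,k}(z)$ made in computing $\Psi_k^{(n)}(a,g)$, the error $\|\hat\G_{j,k}(z)-\G_j(z)\|_j$ tends to zero uniformly for $(a,g)\in K$.
\end{theorem}

The proof also covers Sobolev spaces, a case left to future work in \cite[Section~2.3]{wkl}.

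\begin{corollary}
\label{cor:sobolev}
Theorems~\ref{thm:main} and~\ref{thm:composition} remain true with $\U=W^{s,q}(\Omega)$ and $\U_j=W^{s,q}(\Omega_j)$, where $s\in\N$ and $1\le q<\infty$.
\end{corollary}

\begin{remark}
As worded, \cite[Theorem~1]{wkl} asks for \eqref{eq:main} only for \emph{some} $n$, and this admits a degenerate proof with $n=1$. The function $h=u(a,g)\varphi+g\phi$ equals $g$ on $\partial\Omega$, so $u(a,h)=u(a,g)$ by uniqueness. Choose $\hat\G_2$ close to the operator $u|_{\Omega_2}$ on the compact set $\{(a,h):(a,g)\in K\}$. By continuity and compactness, its values change uniformly little under small perturbations of $h$. Now choose $\hat\G_1$ sufficiently close to $u|_{\Omega_1}$ on $K$. Then \eqref{eq:nsweep} is uniformly close to $u\varphi+u\phi=u$. These networks, however, learn the global solution. We make no use of this shortcut: the networks of Theorem~\ref{thm:composition} approximate the local solvers, as intended in \cite{wkl}.
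\end{remark}

\section{Concluding remarks}
\label{sec:conclusion}

We have derived the approximation theorem for learning-based domain decomposition from one explicit projection and one invariant compact set. The construction does not depend on the number of sweeps, and it involves no mollifier and no Lipschitz constant.

Like the original theorem, the result is qualitative. It gives no bound on the size of the networks and does not show that training finds them. Convergence of the exact Schwarz method remains a hypothesis, and the limit in Theorem~\ref{thm:composition} is not claimed to be uniform in $n$.

\begin{thebibliography}{99}

\bibitem{lions} P.-L. Lions, On the Schwarz alternating method. I, in: First International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, 1988, pp.~1--42.

\bibitem{toselli} A. Toselli, O. Widlund, Domain Decomposition Methods: Algorithms and Theory, Springer, 2005.

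\bibitem{kovachki} N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart, A. Anandkumar, Neural operator: Learning maps between function spaces with applications to PDEs, J. Mach. Learn. Res. 24 (89) (2023) 1--97.

\bibitem{huang} J. Huang, K. Zhang, Y. Wu, Z. Cheng, Operator learning with domain decomposition for geometry generalization in PDE solving, arXiv:2504.00510 (2025).

\bibitem{wkl} R. Wu, N. Kovachki, B. Liu, A learning-based domain decomposition method, arXiv:2507.17328 (2025).

\bibitem{lanthaler} S. Lanthaler, Z. Li, A. M. Stuart, Nonlocality and nonlinearity implies universality in operator learning, arXiv:2304.13221 (2023).

\bibitem{li} Z. Li, M. Liu-Schiaffini, N. Kovachki, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart, A. Anandkumar, Learning dissipative dynamics in chaotic systems, arXiv:2106.06898 (2021).

\bibitem{blessing} J. Blessing, P. Schmocker, A. Sgarabottolo, Neural operators approximate strongly continuous convex monotone semigroups, arXiv:2609.02727 (2026).

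\bibitem{godeke} J. G\"odeke, P. Fernsel, New universal operator approximation theorem for encoder-decoder architectures, arXiv:2503.24092 (2025; version of July 2026).

\bibitem{leray} J. Leray, J. Schauder, Topologie et \'equations fonctionnelles, Ann. Sci. \'Ecole Norm. Sup. 51 (1934) 45--78.

\bibitem{zappala} E. Zappala, Projection methods for operator learning and universal approximation, arXiv:2406.12264 (2024).

\bibitem{liushen} R. Liu, J. Shen, Uniform approximation for operator learning on compact sets, arXiv:2610.11709 (2026).

\bibitem{caratheodory} C. Carath\'eodory, Stetige Konvergenz und normale Familien von Funktionen, Math. Ann. 101 (1929) 515--533.

\bibitem{whitney} H. Whitney, Functions differentiable on the boundaries of regions, Ann. of Math. 35 (1934) 482--485.

\bibitem{adams} R. A. Adams, J. J. F. Fournier, Sobolev Spaces, 2nd ed., Academic Press, 2003.

\bibitem{chen} T. Chen, H. Chen, Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems, IEEE Trans. Neural Netw. 6 (1995) 911--917.

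\bibitem{pinkus} A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numer. 8 (1999) 143--195.

\end{thebibliography}

\appendix

\section{Approximation of the Schwarz Method}
\label{app:schwarz}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For all sufficiently large $n$, we have $\sup_K\|\G^{(n)}-u\|_\U<\epsilon/2$. Given such an $n$, Theorem~\ref{thm:composition} provides $k$ with $\sup_K\|\Psi_k^{(n)}-\G^{(n)}\|_\U<\epsilon/2$. Take $\hat\G=\Psi_k$.
\end{proof}

\section{Composition of Operators}
\label{app:composition}

\begin{proof}[Proof of Theorem~\ref{thm:composition}]
\textbf{Step 1.} We project onto the first $k$ polynomials. Fix $k\in\N$ and $j\in\{1,2\}$. For $v\in\U_j$ and $i\le k$, put
\begin{gather*}
\delta(v)=\frac1k+\min_{l\le k}\|v-p_l\|_j,\qquad
w_i(v)=\max\{\delta(v)-\|v-p_i\|_j,\,0\},\\
Q_j(v)=\frac{\sum_{i\le k}w_i(v)\,p_i}{\sum_{i\le k}w_i(v)} .
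\end{gather*}
The weights are continuous, and a nearest $p_i$ has weight $1/k$. Hence $Q_j:\U_j\to C^{s+1}(\bar\Omega_j)$ is well defined and continuous. Since $Q_j(v)$ is a convex combination of those $p_i$, $i\le k$, that lie within $\delta(v)$ of $v$, every $v\in\U_j$ satisfies
\begin{equation}
\label{eq:Q}
\|Q_j(v)-v\|_j\le\delta(v),\qquad
\|Q_j(v)\|_{C^{s+1}}\le R_j:=\max_{i\le k}\|p_i\|_{C^{s+1}(\bar\Omega_j)} .
\end{equation}

\textbf{Step 2.} We choose a compact set, and only then the networks. Let $B_j$ be the closure in $\U_j$ of the ball $\{v\in C^{s+1}(\bar\Omega_j):\|v\|_{C^{s+1}}\le R_j+1\}$. Let $K_\A$ and $K_\U$ be the coordinate projections of $K$, and set
\[
V_k=K_\U\cup(B_1\varphi+B_2\phi),\qquad
H_k=K_\A\times\big(V_k\cup(B_1\varphi+V_k\phi)\big).
\]
These sets are compact by (F2) and (F3). Proposition~\ref{prop:ua} gives neural operators $\hat\G_{j,k}$ with
\begin{equation}
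\label{eq:choice}
\sup_{z\in H_k}\|\hat\G_{j,k}(z)-Q_j(\G_j(z))\|_{C^{s+1}}<\frac1k,\qquad j=1,2 .
\end{equation}
Assemble $\Psi_k$ from them by \eqref{eq:nsweep}. By \eqref{eq:Q} and \eqref{eq:choice}, $\hat\G_{j,k}(H_k)\subset B_j$.

Now let $(a,v)\in K_\A\times V_k$. Then $\hat\G_{1,k}(a,v)\in B_1$, so the input of $\hat\G_{2,k}$ lies in $K_\A\times(B_1\varphi+V_k\phi)\subset H_k$. Therefore $\Psi_k(a,v)\in B_1\varphi+B_2\phi\subset V_k$. Thus an iteration started in $K$ stays in $V_k$ and evaluates the networks only on $H_k$.

\textbf{Step 3.} We let $k\to\infty$. Suppose that $z_k\in H_k$ and $z_k\to z$, possibly along a subsequence. For fixed $i$ and $k\ge i$, \eqref{eq:Q} and \eqref{eq:choice} give
\begin{equation}
\label{eq:local}
\|\hat\G_{j,k}(z_k)-\G_j(z_k)\|_j\le\frac2k+\|\G_j(z_k)-p_i\|_j .
\end{equation}
The right side tends to $\|\G_j(z)-p_i\|_j$, which by (F1) is arbitrarily small for suitable $i$. Hence
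\begin{equation}
\label{eq:cc}
\|\hat\G_{j,k}(z_k)-\G_j(z_k)\|_j\to0
\qquad\text{and}\qquad
\hat\G_{j,k}(z_k)\to\G_j(z).
\end{equation}

If either assertion of the theorem failed, the corresponding error would stay above a positive constant for infinitely many $k$, at some starting points $(a_k,g_k)\in K$. Pass to a subsequence along which $(a_k,g_k)\to(a,g)$. By Step~2, all $2n$ local evaluations take place in $H_k$, and the first input converges. Whenever an input converges to its counterpart in the exact iteration from $(a,g)$, so does the output, by \eqref{eq:cc}, and so does the next input, by (F3). By induction, all $2n$ local errors tend to zero and $\Psi_k^{(n)}(a_k,g_k)\to\G^{(n)}(a,g)$. Since $\G^{(n)}$ is continuous, $\G^{(n)}(a_k,g_k)$ has the same limit. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sobolev}]
The embedding $C^s(\bar\Omega_j)\subset W^{s,q}(\Omega_j)$ is continuous, with some norm $c$, and has dense range \cite{adams}. Therefore (F1) and (F2) remain true, and (F3) follows as before. Proposition~\ref{prop:ua} also holds for this $\U$, by \ref{app:ua}. The proofs above now apply, with $(1+c)/k$ in place of $2/k$ in \eqref{eq:local}.
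\end{proof}

\section{Universal Approximation}
\label{app:ua}

We recall the standard argument \cite{chen,kovachki,lanthaler}, to make clear that Proposition~\ref{prop:ua} involves nothing about iteration. As usual, a Banach function space on $\Omega$ is understood to embed continuously in $L^1(\Omega)$. Fix a smooth, non-polynomial activation function. Networks with one hidden layer then approximate any $C^r$ function on a Euclidean space, together with its derivatives up to order $r$, uniformly on compact sets \cite[Theorems~3.1 and~4.1]{pinkus}.

\begin{proof}[Proof of Proposition~\ref{prop:ua}]
Cover the compact set $F(H)$ by finitely many small $C^r$ balls centered at polynomials. A partition of unity reduces the claim to the case $F(z)=\sum_{i\le k}\alpha_i(z)p_i$ on $H$, with $\alpha_i\in C(H)$.

The functionals $\ell(z)=\int_\Omega\kappa(y)\cdot z(y)\,dy$, with $\kappa$ a network, are continuous on $\A\times\U$. They separate points because networks are dense in $C(\bar\Omega)$. By the Stone--Weierstrass theorem, each $\alpha_i$ is uniformly close on $H$ to a polynomial in finitely many such functionals $\ell_1,\dots,\ell_m$, and hence to $f_i(\ell_1,\dots,\ell_m)$ for a network $f_i$. Taking networks $\psi_i$ close to $p_i$ in $C^r(\bar\Omega_j)$, we obtain the required approximation
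\[
\hat F(z)(x)=\sum_{i\le k}f_i\big(\ell_1(z),\dots,\ell_m(z)\big)\,\psi_i(x).
\]
This is a continuous neural operator. It consists of an integral layer with the kernels $\kappa(y)$, the pointwise networks $f_i$, and an integral layer with the kernels $\psi_i(x)/|\Omega|$.
\end{proof}

\end{document}
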